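\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[parfill]{parskip}
\usepackage[margin=0.9in]{geometry}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\D}{\mathbb{D}}
\newcommand{\Q}{\mathbb{Q}}
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\KL}{\mathbf{d}_{\rm KL}}
\newcommand{\Lc}{\mathcal{L}}
\newcommand{\Rc}{\mathcal{R}}
\newcommand{\normal}{\mathcal{N}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\tr}{\mathrm{tr}\,}

\title{Fisher Information Determines the Error of Learning\\ from Adaptive and Autoregressive Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The cumulative error of an optimal Bayesian learner equals the mutual information between its data and the parameters that generated them. For a nonlinear model whose inputs depend on its past outputs, this quantity is usually bounded above by counting parameters, with no matching lower bound. We show that, under a Gaussian prior, it is determined by the expected log-determinant of the identity plus the Fisher information accumulated along one trajectory. For models that are polynomial in their parameters, the two quantities agree up to a polylogarithmic factor. The factor does not depend on the number of parameters, and inputs may be chosen from the past by any rule. No mixing, stability, identifiability or near-linearity is assumed. For smooth models, with real or discrete labels, the factor is $T^{o(1)}$ at horizon $T$. For autoregressive transformers of fixed depth and arbitrary width, it is $T^{o(1)}$ times a polynomial in the context length and the logarithm of the vocabulary size. As consequences, we obtain general rate-distortion lower bounds, which Jeon and Van Roy left open, and tangent kernel regret bounds for Thompson sampling with networks of any width.
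\end{abstract}

\section{Introduction}

Much of the data from which machines learn is produced by feedback. Each token of a text becomes an input for the next one, and an agent chooses its actions from what it has seen. Jeon and Van Roy \cite{JVR} developed a framework which covers such data without assumptions on mixing. It starts from the identity $T\Lc_T=\I(\theta;H_T)$, which relates the optimal average error $\Lc_T$ to the information that the history $H_T$ carries about the parameters $\theta$. They use rate-distortion theory to bound this information for deep networks and transformers. Their only concrete lower bound is for linear regression, and they ask for general ones.

Behind that request is a basic question: which property of a model determines how much data it takes to learn? The parameter count does not, since a stream may be nearly insensitive to most directions of parameter space. For linear models with Gaussian prior and noise, the answer is known. Let $G_T$ be the Fisher information matrix accumulated over the first $T$ observations. However the inputs are chosen, the information is exactly
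$$\Lambda_T=\tfrac12\,\E\left[\ln\det(I+G_T)\right].$$
For nonlinear models, $\Lambda_T$ is the Laplace approximation. Its usual justification needs a nearly Gaussian posterior. The posterior of a large network is multimodal, lies near a curved set, and has not concentrated in most directions.

We prove that $\Lambda_T$ nevertheless gives the right order of magnitude. If each label is a noisy value of a polynomial of degree $m$ in $\theta$, and that polynomial is chosen from the past in any way, then (Theorem \ref{th:poly})
$$76^{-m}\,\Lambda_T\ \le\ T\Lc_T\ \le\ C\,\ln^{C}\!\big(e+\E[\tr G_T]\big)\,(1+\Lambda_T),$$
where $C$ depends only on $m$. Theorem \ref{th:smooth} extends the comparison to smooth models and discrete labels, and Theorem \ref{th:transformer} applies it to transformers. One can estimate $\Lambda_T$ by drawing weights, generating a sequence and computing gradients along it. No posterior is needed.

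The main difficulty is the upper bound under feedback. The inputs reveal information about $\theta$, so they cannot be treated as a fixed design. We surround $\theta$ by a small cube of posterior samples and let the learner also observe the finite differences of the model on this cube. Along a random direction of the enlarged parameter space, almost all of the enlarged observation is linear. This bounds the information at one length scale by the information at a much smaller scale, plus a log-determinant. We then iterate over scales.

\section{Related Works}

\subsection{Fisher Information and Log-Loss}

Clarke and Barron \cite{CB} relate cumulative log-loss to the Fisher determinant for regular models of fixed dimension as $T\to\infty$. Watanabe \cite{Wat} treats singular models in the same limit. The quantity $\Lambda_T$ is a standard surrogate for information in experimental design \cite{CV} and neural coding \cite{HZ}, where it is justified asymptotically.

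Efroimovich's inequality and its extensions \cite{Efr,ALPC} hold at finite horizons. They give upper bounds in which the expectation over $\theta$ is taken before the determinant. As we show in Section \ref{sec:error}, this can replace $\ln T$ by $T$. The bounds of \cite{HO,JVR} are two-sided, but are stated through small-ball probabilities or rate-distortion functions, which must then be evaluated. Rate-distortion lower bounds on Bayes risk for iid data are studied in \cite{NB,HK}.

\subsection{Neural Networks and Dependent Data}

Camilli et al.\ \cite{Cam} determine the Bayes-optimal error of deep networks when the sample size is proportional to the widths, and slightly beyond. Nguyen and Barbier \cite{NgB} derive scaling laws at larger sample sizes by heuristic methods. Both assume iid Gaussian inputs. Kharel et al.\ \cite{Kha} bound the generalization error of nonlinear least squares through the Jacobian at the fitted parameter.

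For dependent data, sharp results are available for linear systems \cite{Sim}, and upper bounds for nonlinear ones under hypercontractivity and dependence conditions \cite{ZT}. Log-determinants govern regret for Gaussian processes \cite{Sri}. They also do so for networks whose width is a large polynomial in the horizon, which keeps them close to linear \cite{ZLG,ZZLG}. We are not aware of a published two-sided, dimension-free comparison for general nonlinear models under feedback.

\subsection{Techniques}

Several of our tools are borrowed. Rotating two independent copies of a random vector is a standard device for Gaussian inequalities \cite{Lieb,GN}, and we combine it with Weyl's method of lowering degree by differencing. Building a cube by conditionally independent resampling is the entropic form of repeated Cauchy--Schwarz \cite{Gow,Sze}. The raising operator in Lemma \ref{le:curvature} is classical \cite{Pro}, and so is differentiation along a Gaussian rotation \cite{Pis}. Bounding information one block of parameters at a time is the approach of \cite{JVR} to deep networks. The new steps are Lemma \ref{le:reverse} and Theorem \ref{th:scale}.

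\section{A Framework for Learning}

\subsection{Notation}

All random variables take values in standard Borel spaces. We write $\gamma$ for the standard Gaussian distribution on any Euclidean space, and
$$\D(U|W)=\E\left[\KL(\Pr(U\in\cdot|W)\,\|\,\gamma)\right]=\D(U)+\I(U;W).$$
The variance of a vector is the trace of its covariance. The Jacobian of $F$ is $\nabla F$. For an orthogonal projection $\Pi$, let $\Pi^\perp=I-\Pi$.

For positive semidefinite $G$, let $\psi(G)=\frac12\ln\det(I+G)$. This function is monotone, and for $a\ge1$,
\begin{equation}\label{eq:psi}
\psi(G+G')\le\psi(G)+\psi(G'),\qquad \psi(aG)\le a\,\psi(G),\qquad \psi(G)\le\tfrac12\tr G.
\end{equation}
We often combine \eqref{eq:psi} with $(A+B)^\top(A+B)\preceq2A^\top A+2B^\top B$. Throughout, $m\ge2$ is an integer. Until Section \ref{sec:transformer}, $C$ denotes a constant which depends only on $m$ and may change between occurrences.

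\subsection{Data Generating Process}\label{sec:dgp}

Let $\theta\sim\normal(0,I_d)$, where $d$ is arbitrary. Other Gaussian priors reduce to this one by an affine change of variables. The history at time $t$ is $H_t=(X_0,Y_1,\ldots,Y_t,X_t)$. Our only assumption on the inputs is that $X_0\perp\theta$ and $X_t\perp\theta\,|\,(H_{t-1},Y_t)$. Inputs may thus be exogenous, copied from earlier labels, or selected by a randomized policy.

The history $H_t$ determines, in any measurable way, a continuously differentiable vector-valued function $f_t$ on $\R^d$. We call it the \emph{signal}. We consider two kinds of labels.
\begin{itemize}
\item {\bf Gaussian labels.} Given $(\theta,H_t)$, $Y_{t+1}\sim\normal(f_t(\theta),I)$. Other noise levels are absorbed into $f_t$.
\item {\bf Token labels.} The label takes one of $V$ values, and $f_t(\theta)_y=2\sqrt{\Pr(Y_{t+1}=y|\theta,H_t)}>0$.
\end{itemize}

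\subsection{Error and Fisher Information}\label{sec:error}

Let $P^*_t=\Pr(Y_{t+1}\in\cdot|\theta,H_t)$ and $\hat P_t=\Pr(Y_{t+1}\in\cdot|H_t)$. As in \cite{JVR}, the optimal error is
$$\Lc_T=\frac1T\sum_{t=0}^{T-1}\E\left[\KL(P^*_t\|\hat P_t)\right]=\frac{\I(\theta;H_T)}{T},$$
where the second equality follows from the chain rule and the assumption on inputs. For both kinds of labels, the conditional Fisher information of $Y_{t+1}$ is $\nabla f_t(\theta)^\top\nabla f_t(\theta)$. We let
$$G_T=\sum_{t=0}^{T-1}\nabla f_t(\theta)^\top\nabla f_t(\theta),\qquad \Lambda_T=\E[\psi(G_T)],$$
and assume that $\E[\tr G_T]<\infty$. For a network with Gaussian labels, the nonzero eigenvalues of $G_T$ are those of its own finite-width tangent kernel on the realized inputs.

Three examples with quadratic signals show what a comparison of $T\Lc_T$ and $\Lambda_T$ has to account for.

{\bf The expectation must stay outside the determinant.} Let $f_t(\theta)=\|\theta\|^2/\sqrt d$ for all $t$, with $d\ge T$. Then $T\Lc_T$ and $\Lambda_T$ are $O(\ln T)$, while $\psi(\E[G_T])=\frac d2\ln(1+4T/d)=\Theta(T)$.

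{\bf The inputs cannot be frozen.} Let $\theta=(u,v_1,\ldots,v_{T-1})$, $f_0=Tu$, and $f_t=(u-Y_1/T)v_t$ for $t\ge1$. Again $T\Lc_T$ and $\Lambda_T$ are $O(\ln T)$. The same realized functions, applied to a fresh draw of $\theta$, reveal $\Theta(T)$ nats.

{\bf The shape of the likelihood is not enough.} Let $X=\theta+W$, where $W$ is independent with density proportional to $e^{-\|W\|^4/2}$. The likelihood of $\theta$ is that of one Gaussian label, equal to $0$, with signal $\|\theta-X\|^2$. The corresponding log-determinant is $O(\ln d)$, yet $\I(\theta;X)=\Omega(d\ln d)$. This example violates the assumption on inputs, so an upper bound must use the order in which the data arrive.

\section{Requisite Information Theory}

We use the following known results.
\begin{itemize}
\item {\bf (optimality of the posterior predictive)} For any distribution $Q$ determined by $W$, $\I(U;Y|W)\le\E[\KL(\Pr(Y\in\cdot|U,W)\|Q)]$.
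\item {\bf (Donsker--Varadhan)} $\E_\mu[h]\le\KL(\mu\|\gamma)+\ln\int e^h\,d\gamma$.
\item {\bf (log-Sobolev \cite{Gross})} $\KL(\mu\|\gamma)\le\frac12\E_\mu\|\nabla\ln(d\mu/d\gamma)\|^2$.
\item {\bf (I-MMSE \cite{GSV})} If $\Var(U)<\infty$ and $Z\sim\gamma$ is independent of $U$, then $\E[\Var(U|U+Z)]\le2\,\I(U;U+Z)\le\Var(U)$.
\item {\bf (Brascamp--Lieb \cite{CCE,Leh})} If orthogonal projections $\Pi_j$ and weights $w_j\ge0$ satisfy $\sum_jw_j\Pi_j=cI$, then $\sum_jw_j\D(\Pi_jU)\le c\,\D(U)$.
\end{itemize}
If $\D(U)<\infty$, applying the last result to the projections $\Pi_j^\perp$ and using the chain rule gives
\begin{equation}\label{eq:BL}
\sum_jw_j\,\D(\Pi_jU\,|\,\Pi_j^\perp U)\ \ge\ c\,\D(U).
\end{equation}

We need a consequence of \eqref{eq:BL} for observations which are only approximately Gaussian.

\begin{lemma}{\bf (information in projections of an observation)}\label{le:proj}
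Let $\Theta$ be a random variable, and let $g=g(\Theta)$ and $O$ be square-integrable random vectors with $\delta=\E[\KL(\Pr(O\in\cdot|\Theta)\|\normal(g,I))]<\infty$. If $\sum_jw_j\Pi_j=cI$, then
$$\sum_jw_j\,\I(\Theta;\Pi_jO\,|\,\Pi_j^\perp O)\ \le\ c\,\I(\Theta;O)+\delta\sum_jw_j.$$
\end{lemma}
\begin{proof}
Let $\mathcal E(\Pi)=\E[\langle\Pi O,g\rangle-\frac12\langle\Pi g,g\rangle]$, which is linear in $\Pi$. Then,
\begin{align*}
\sum_jw_j\,\I(\Theta;\Pi_jO|\Pi_j^\perp O)
&=\sum_jw_j\left(\D(\Pi_jO|\Pi_j^\perp O,\Theta)-\D(\Pi_jO|\Pi_j^\perp O)\right)\\
&\overset{(a)}{\le}\sum_jw_j\left(\mathcal E(\Pi_j)+\delta\right)-c\,\D(O)\\
&\overset{(b)}{\le}c\,\I(\Theta;O)+\delta\sum_jw_j,
\end{align*}
where $(a)$ follows from changing the reference distribution from $\gamma$ to $\normal(\Pi_jg,I)$, the chain rule and \eqref{eq:BL}, and $(b)$ follows from $\I(\Theta;O)=\mathcal E(I)+\delta-\D(O)$.
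\end{proof}

\begin{lemma}{\bf (posterior variance of the signal)}\label{le:var}
If each $f_t(\theta)$ has finite variance given $H_t$, then $\sum_{t<T}\E[\Var(f_t(\theta)|H_T)]\le4T\Lc_T$.
\end{lemma}
\begin{proof}
Conditioning reduces expected variance. For Gaussian labels, I-MMSE given $H_t$ bounds the $t$th term by $2\,\I(\theta;Y_{t+1}|H_t)$. For token labels, the term is at most $4\,\E\|\sqrt{P^*_t}-\sqrt{\hat P_t}\|^2\le4\,\E[\KL(P^*_t\|\hat P_t)]$.
\end{proof}

Our argument tracks the error of a learner who is told where $\theta$ is, up to a given length scale.

\begin{definition}{\bf (local information)}
For $s\in(0,1]$, write $\theta=\sqrt{1-s}\,\zeta+\sqrt s\,\xi$, where $\zeta,\xi\sim\gamma$ are independent and $H_T\perp(\zeta,\xi)|\theta$. The local information at scale $s$ is
$$\phi(s)=\I(\theta;H_T|\zeta)=\D(\xi|\zeta,H_T).$$
\end{definition}

Given $\zeta$, the data form a process whose parameter $\xi$ has prior $\gamma$. We call it the \emph{localized process}. Its accumulated Fisher information is $sG_T$. Its own local information at scale $s'$, averaged over $\zeta$, is $\phi(ss')$, since two localizations leave an independent component of variance $ss'$ unknown.

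\begin{lemma}{\bf (local information bounds)}\label{le:local}
For all $s\in(0,1]$ and positive integers $M$,
$$\phi(s)\le\I(\theta;H_T)\le M\phi(1/M),\qquad \phi(s)\le\frac s2\,\E[\tr G_T].$$
\end{lemma}
\begin{proof}
The first inequality is the chain rule. For the second, write $\theta=M^{-1/2}\sum_{i\le M}\xi_i$ with independent $\xi_i\sim\gamma$. Independence gives $\I(\xi_i;H_T|\xi_{1:i-1})\le\I(\xi_i;H_T|(\xi_j)_{j\ne i})=\phi(1/M)$, and we sum over $i$.

For the third, note that the density of $\xi$ given $(\zeta,H_T)$, relative to $\gamma$, is proportional to the likelihood of the labels. The gradient of its logarithm is a sum of martingale differences with conditional covariances $s\nabla f_t(\theta)^\top\nabla f_t(\theta)$. The result follows from the log-Sobolev inequality.
\end{proof}

\section{Connecting Error and Fisher Information}

\subsection{Preliminary Results: Lower Bound}

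Under feedback, the signals are selected with knowledge of the posterior. We therefore prove an inequality which holds for every polynomial and every distribution at once.

\begin{lemma}{\bf (reverse Poincar\'e inequality)}\label{le:reverse}
For all $j\ge1$, distributions $\mu$ on $\R^d$ and vector-valued polynomials $F$ of degree at most $j$,
$$\E_\mu\left[\psi(\nabla F^\top\nabla F)\right]\ \le\ 76^{\,j-1}\left(\KL(\mu\|\gamma)+\Var_\mu(F)\right).$$
\end{lemma}
\begin{proof}
Let $D=\KL(\mu\|\gamma)$ and $v=\Var_\mu(F)$, which we may assume finite. If $j=1$, then $A=\nabla F$ is constant and $\int e^{-\|F-\E_\mu F\|^2/2}d\gamma\le e^{-\psi(A^\top A)}$. Donsker--Varadhan gives $\psi(A^\top A)\le D+v/2$.

Let $j\ge2$, and draw $x,y$ independently from $\mu$. For $r\ge1$, define $u,u'$ and $F_r$ by
$$x=\frac{ru-u'}{\sqrt{1+r^2}},\qquad y=\frac{u+ru'}{\sqrt{1+r^2}},\qquad F_r=F(x)-r^jF(y).$$
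The terms of degree $j$ in $u$ cancel. So, for fixed $u'$, $F_r$ has degree at most $j-1$ in $u$. Its Jacobian in $u$ is
$$A_r=\frac{r}{\sqrt{1+r^2}}\left(\nabla F(x)-r^{j-1}\nabla F(y)\right).$$
The change of variables is orthogonal, so $\D(u|u')\le2D$. Also, $\E[\Var(F_r|u')]\le(1+r^{2j})v$. By induction, applied to the distribution of $u$ given $u'$,
$$\E[\psi(A_r^\top A_r)]\le76^{\,j-2}\left(2D+(1+r^{2j})v\right).$$
Now let $r=2^{1/(j-1)}$, so that $r^{2j}\le16$. Then $\nabla F(y)=\sqrt2A_1-\sqrt{1+r^{-2}}\,A_r$. By \eqref{eq:psi},
$$\E_\mu[\psi(\nabla F^\top\nabla F)]\le4\,\E[\psi(A_1^\top A_1)]+4\,\E[\psi(A_r^\top A_r)]\le76^{\,j-2}(16D+76v).\qedhere$$
\end{proof}

\subsection{Preliminary Results: Upper Bound}

Fix $n=8m^2$. We first construct a cube of posterior samples. Its cost is governed by the local information, not the total information.

\begin{lemma}{\bf (posterior cube)}\label{le:cube}
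For all $s\in(0,1]$, write $\theta=\sqrt{1-s}\,\zeta+\sqrt{s/n}\sum_{i\le n}\xi_i^+$, with independent standard Gaussian terms on which $H_T$ depends only through $\theta$. There exist $\xi_1^-,\ldots,\xi_n^-$ such that
$$\D(\xi^+,\xi^-\,|\,\zeta,H_T)\le2^n\phi(s),$$
and, for every $\omega\in\{\pm1\}^n$, the corner $x_\omega=\sqrt{1-s}\,\zeta+\sqrt{s/n}\sum_i\xi_i^{\omega_i}$ satisfies $(x_\omega,H_T)\overset{d}{=}(\theta,H_T)$.
\end{lemma}
\begin{proof}
For $i=1,\ldots,n$ in turn, let $W_i$ consist of $\zeta$, $H_T$, $\xi^-_{1:i-1}$ and all $\xi_j^+$ with $j\neq i$. Draw $\xi_i^-$ as a conditionally independent copy of $\xi_i^+$ given $W_i$. Since $(W_i,\xi_i^-)\overset d=(W_i,\xi_i^+)$, the claim about corners follows by induction on $i$.

Initially, $\D(\xi^+|\zeta,H_T)=\phi(s)$. Step $i$ increases the divergence by $\D(\xi_i^+|W_i)$. By the chain rule, this is at most the divergence before the step. So each step at most doubles it.
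\end{proof}

The next result is linear algebra. Let $\Rc_j$ be the space of real functions on $\{\pm1\}^n$ of degree at most $j$. For $\lambda\ge1$, we give $\Rc_m$ the inner product in which the functions
$$z_S(\omega)=\lambda^{-|S|}\prod_{i\in S}\omega_i,\qquad |S|\le m,$$
are orthonormal. We write $\E_\sigma$ for the average over $\sigma\in\{\pm1\}^n$.

\begin{lemma}{\bf (curvature occupies few directions)}\label{le:curvature}
There exists $\lambda_0\ge1$, depending only on $m$, such that for all $\alpha,\beta\in(0,1]$, if $\lambda=\lambda_0/\beta$ and $\Pi_\sigma$ is the orthogonal projection of $\Rc_m$ onto
$$\Big(\alpha+\beta\sum_i\sigma_i\omega_i\Big)^2\,\Rc_{m-2},$$
then $\E_\sigma[\Pi_\sigma]$ is diagonal in the basis $(z_S)$, with entries at most $\frac1{4(n+1)}$.
\end{lemma}
\begin{proof}
The substitution $\omega_i\mapsto\sigma_i\omega_i$ multiplies $z_S$ by $\prod_{i\in S}\sigma_i$ and conjugates $\Pi_{\bf1}$ to $\Pi_\sigma$. Hence $\E_\sigma[\Pi_\sigma]$ is the diagonal part of $\Pi_{\bf1}$.

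Let $\mathsf Uz_S=\sum_{i\notin S}z_{S\cup\{i\}}$. Multiplication by $(\alpha+\beta\sum_i\omega_i)/\lambda_0$ has matrix
$$\mathsf U+(\alpha/\lambda_0)I+\lambda^{-2}\mathsf U^\top,$$
which tends to $\mathsf U$ as $\lambda_0\to\infty$, uniformly in $\alpha$ and $\beta$. On the span of the $z_S$ with $|S|=j$, we have $\mathsf U^\top\mathsf U-\mathsf U\mathsf U^\top=(n-2j)I$. Thus $\mathsf U$ is injective there for $j<n/2$, and $\mathsf U^2$ is injective on $\Rc_{m-2}$.

The projection onto the range of an injective matrix is continuous in that matrix. So $\Pi_{\bf1}$ tends uniformly to the projection onto $\mathsf U^2\Rc_{m-2}$. This limit preserves each level $|S|=j$. It has rank $\binom n{j-2}$ on that level, which is zero for $j<2$, and it commutes with permutations of coordinates. Its diagonal entries are therefore
$$\binom n{j-2}\Big/\binom nj\ \le\ \frac{m^2}{(n-m)^2}\ <\ \frac1{4(n+1)}.$$
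The result follows by taking $\lambda_0$ large.
\end{proof}

We state the main step for processes that only approximately have polynomial signals and Gaussian labels, and whose inputs may leak information. Section \ref{sec:smooth} needs this generality.

\begin{definition}{\bf (defect)}
Let $\theta\sim\gamma$, and let $H_T$ be any history whose labels are real vectors. For each $t$, let $q_t$ be a polynomial of degree at most $m$ determined by $H_t$. The defect of $q=(q_0,\ldots,q_{T-1})$ is
$$\Delta=\sum_{t=0}^{T}\I(\theta;X_t|H_{t-1},Y_t)+\sum_{t=0}^{T-1}\E\left[\KL\big(P_t^*\,\|\,\normal(q_t(\theta),I)\big)\right],$$
where the conditioning is empty for $t=0$.
\end{definition}

\begin{theorem}{\bf (change of scale)}\label{th:scale}
For all $s\in(0,1]$, if $\I(\theta;H_T)<\infty$ and $q$ has defect $\Delta$, then
$$\I(\theta;H_T)\ \le\ C\Big(\phi(s)+\Delta+\E\left[\psi\big(s^{-m}\,\nabla q(\theta)^\top\nabla q(\theta)\big)\right]\Big).$$
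\end{theorem}
\begin{proof}
We may assume that the right-hand side is finite. We write the proof for scalar labels. For vector labels, the same construction and the same projections are applied to each coordinate, and no constant changes.

{\bf Step 1: an enlarged process.} Take the cube of Lemma \ref{le:cube}. Let $\alpha=\sqrt{1-s/2}$, $\beta=\sqrt{s/(2n)}$ and $\Theta_i=(\xi_i^+-\xi_i^-)/\sqrt2$, and let $\alpha\Theta_0$ be the center of the cube. Then
$$x_\omega=\alpha\Theta_0+\beta\sum_{i=1}^n\omega_i\Theta_i,\qquad x_{\bf1}=\theta.$$
The linear map from $(\zeta,\xi^+,\xi^-)$ to the matrix $\Theta=(\Theta_0,\ldots,\Theta_n)$ carries $\gamma$ to $\gamma$.

Equip $\Rc_m$ with the inner product of Lemma \ref{le:curvature}. Evaluation at $\bf1$ is a linear functional on $\Rc_m$ of norm $\nu\le2^{n/2}$. Let $b$ be the unit vector for which $h({\bf1})=\nu\langle b,h\rangle$ for all $h\in\Rc_m$. Define
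$$g_t=\big(\omega\mapsto\nu\,q_t(x_\omega)\big)\in\Rc_m,\qquad O_{t+1}=Y_{t+1}\,b+(I-bb^\top)(g_t+Z_{t+1}),$$
where $Z_{t+1}\sim\gamma$ is fresh noise in $\Rc_m$. Note that $\langle b,g_t\rangle=q_t(\theta)$. The enlarged history $H_t^+=(X_0,O_1,\ldots,O_t,X_t)$ determines $H_t$.

We compare the true distribution $\Pr$ with an idealized one, $\Q$. Under $\Q$, the vector $(\zeta,\xi^+,\xi^-)$ is standard Gaussian, $X_t$ is drawn from $\Pr(X_t\in\cdot|H_{t-1},Y_t)$, and $Y_{t+1}\sim\normal(q_t(\theta),1)$. The observation $O_{t+1}$ is formed as above, so under $\Q$ its conditional distribution is $\normal(g_t,I)$.

The divergence of $\Pr$ from $\Q$ on $(\zeta,\xi^+,H_T)$ is $\Delta$. Adjoining $\xi^-$ adds at most $2^n\phi(s)$, by Lemma \ref{le:cube}. Adjoining the $O_t$ adds nothing. By data processing and the chain rule in order of time,
\begin{equation}\label{eq:delta}
\D(\Theta)+\sum_t\delta^X_t+\sum_t\delta^O_t\ \le\ \delta:=\Delta+2^n\phi(s).
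\end{equation}
Here $\delta^X_t$ and $\delta^O_t$ are the expected divergences between the conditional distributions under $\Pr$ and $\Q$ of $X_t$ and $O_{t+1}$, respectively, given $\Theta$ and the preceding enlarged history. All quantities below are computed under $\Pr$.

Let $R=\D(\Theta|H_T^+)$. Then
\begin{equation}\label{eq:R}
\I(\theta;H_T)\le R,\qquad \sum_t\I(\Theta;O_{t+1}|H_t^+)\le R.
\end{equation}
Moreover, $R=\D(\Theta|H_T)+\I(\Theta;H_T^+|H_T)$ is finite. The first term is at most $\I(\theta;H_T)+2^n\phi(s)$. The second is at most $\frac12\sum_t\E[\Var(g_t|H_T)]$. This is finite because $q_t(x_\omega)-Y_{t+1}$ is distributed as $q_t(\theta)-Y_{t+1}$, which is square-integrable when $\Delta<\infty$.

{\bf Step 2: one direction at a time.} For $\sigma\in\{\pm1\}^n$, let
$$e_\sigma=\frac{(1,\sigma)}{\sqrt{n+1}},\qquad U_\sigma=\Theta e_\sigma,\qquad W_\sigma=\Theta(I-e_\sigma e_\sigma^\top),\qquad R_\sigma=\D(U_\sigma|W_\sigma,H_T^+)\le R.$$
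Since $\E_\sigma[e_\sigma e_\sigma^\top]=I/(n+1)$, inequality \eqref{eq:BL} gives
\begin{equation}\label{eq:frame}
\E_\sigma[R_\sigma]\ \ge\ \frac R{n+1}.
\end{equation}
Moving $U_\sigma$ by $v$, with $W_\sigma$ fixed, moves $x_\omega$ by $\ell_\sigma(\omega)v$, where
$$\ell_\sigma(\omega)=\frac{\alpha+\beta\sum_i\sigma_i\omega_i}{\sqrt{n+1}}\in[-1,1].$$
The second derivative of $g_t$ along this motion is the function $\omega\mapsto\nu\,\ell_\sigma(\omega)^2\,v^\top\nabla^2q_t(x_\omega)v$. It lies in the range of $\Pi_\sigma$. Therefore,
$$\Pi_\sigma^\perp g_t=A_{\sigma,t}U_\sigma+a_{\sigma,t},$$
where $A_{\sigma,t}$ and $a_{\sigma,t}$ are determined by $(W_\sigma,H_t)$.

Let $G^\sigma=\sum_tA_{\sigma,t}^\top A_{\sigma,t}$. By Parseval's identity, $\|h\|^2\le\lambda^{2m}2^{-n}\sum_\omega h(\omega)^2$ for $h\in\Rc_m$. Applying this to the first derivative of $g_t$ gives
$$G^\sigma\preceq\lambda^{2m}\sum_\omega\nabla q(x_\omega)^\top\nabla q(x_\omega).$$
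Every corner is distributed as $\theta$ jointly with $H_T$, and $\lambda^2=2n\lambda_0^2/s$. By \eqref{eq:psi},
\begin{equation}\label{eq:G}
\E[\psi(G^\sigma)]\ \le\ C\,\E\left[\psi\big(s^{-m}\nabla q(\theta)^\top\nabla q(\theta)\big)\right].
\end{equation}

{\bf Step 3: the affine part.} We predict $\Pi_\sigma^\perp O_{t+1}$ by Bayesian linear regression on the earlier affine observations, under the widened prior $\gamma_2=\normal(0,2I_d)$. Let
$$L(u)=\exp\Big(-\frac12\sum_{t<T}\|\Pi_\sigma^\perp O_{t+1}-A_{\sigma,t}u-a_{\sigma,t}\|^2\Big),$$
a function determined by $(W_\sigma,H_T^+)$. With $\eta=\min_u\{\frac14\|u\|^2-\ln L(u)\}$, completing the square gives
$$\int L\,d\gamma_2=e^{-\psi(2G^\sigma)-\eta},\qquad\int L^2\,d\gamma=e^{-\psi(2G^\sigma)-2\eta}.$$
It follows that
\begin{align*}
\sum_t\I(U_\sigma;\Pi_\sigma^\perp O_{t+1}|W_\sigma,H_t^+)
&\overset{(a)}{\le}\sum_t\delta_t^O+\E\left[\ln\frac{L(U_\sigma)}{\int L\,d\gamma_2}\right]\\
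&\overset{(b)}{\le}\sum_t\delta_t^O+\frac{R_\sigma}2+\frac12\,\E\left[\ln\frac{\int L^2d\gamma}{(\int L\,d\gamma_2)^2}\right]\\
&\overset{(c)}{\le}\sum_t\delta_t^O+\frac{R_\sigma}2+\E[\psi(G^\sigma)].
\end{align*}
In $(a)$, we use optimality of the posterior predictive and replace the true conditional density of $\Pi_\sigma^\perp O_{t+1}$ by its density under $\Q$, at a cost of at most $\delta_t^O$. The predictive densities of the regression then multiply to its marginal likelihood. Step $(b)$ follows from Donsker--Varadhan given $(W_\sigma,H_T^+)$, applied to $2\ln L$, and $(c)$ follows from the two integrals and \eqref{eq:psi}.

{\bf Step 4: the curved part.} Let $J_\sigma=\sum_t\I(\Theta;\Pi_\sigma O_{t+1}|\Pi_\sigma^\perp O_{t+1},H_t^+)$. By Lemma \ref{le:curvature}, adding nonnegative multiples of the projections onto the $z_S$ completes $\E_\sigma[\Pi_\sigma]$ to $I/(4(n+1))$. The total weight is at most $1+2^n$.

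We apply Lemma \ref{le:proj} given $H_t^+$. The conditional second moments are finite because each $x_\omega$ is Gaussian. Dropping the added nonnegative terms, and using \eqref{eq:delta} and \eqref{eq:R}, we get
\begin{equation}\label{eq:J}
\E_\sigma[J_\sigma]\ \le\ \frac R{4(n+1)}+(1+2^n)\,\delta.
\end{equation}

{\bf Step 5: conclusion.} We have
\begin{align*}
R_\sigma&=\D(U_\sigma|W_\sigma)+\I(U_\sigma;H_T^+|W_\sigma)\\
&\overset{(a)}{\le}\D(\Theta)+\sum_t\delta_t^X+\sum_t\I(U_\sigma;\Pi_\sigma^\perp O_{t+1}|W_\sigma,H_t^+)+J_\sigma\\
&\overset{(b)}{\le}\delta+\frac{R_\sigma}2+\E[\psi(G^\sigma)]+J_\sigma.
\end{align*}
In $(a)$, we use the chain rule, revealing $X_t$, $\Pi_\sigma^\perp O_{t+1}$ and $\Pi_\sigma O_{t+1}$ in this order. The input terms are at most $\delta_t^X$, because under $\Q$ the inputs are drawn without reference to $\Theta$. The last terms only increase when $W_\sigma$ is moved from the conditioning to the first argument. Step $(b)$ follows from Step 3 and \eqref{eq:delta}.

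Averaging over $\sigma$, and using \eqref{eq:frame} and \eqref{eq:J},
$$\frac R{2(n+1)}\ \le\ \frac R{4(n+1)}+(2+2^n)\,\delta+\max_\sigma\E[\psi(G^\sigma)].$$
Since $R<\infty$, the result follows from \eqref{eq:delta}, \eqref{eq:R} and \eqref{eq:G}.
\end{proof}

\subsection{Main Result}

Each use of Theorem \ref{th:scale} loses a constant factor. However, localization shrinks the Fisher information, which pays for a larger change of scale at the next step. The scales can therefore decrease doubly exponentially.

\begin{theorem}{\bf (polynomial error bounds)}\label{th:poly}
For all $d$ and $T$, if the labels are Gaussian and every signal $f_t$ is a polynomial of degree at most $m$, then
$$\frac{\Lambda_T}{76^m\,T}\ \le\ \Lc_T\ \le\ C\,\ln^C\!\big(e+\E[\tr G_T]\big)\,\frac{1+\Lambda_T}{T}.$$
\end{theorem}
\begin{proof}
We begin with the lower bound. Given $H_T$, the function $F=(f_0,\ldots,f_{T-1})$ is a fixed polynomial. Hence,
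$$\Lambda_T\overset{(a)}{\le}76^{m-1}\big(\D(\theta|H_T)+\E[\Var(F(\theta)|H_T)]\big)\overset{(b)}{\le}5\cdot76^{m-1}\,T\Lc_T,$$
where $(a)$ follows from Lemma \ref{le:reverse} applied to the posterior, and $(b)$ follows from Lemma \ref{le:var}.

We now prove the upper bound. Given $\zeta$, the localized process at scale $s$ has polynomial signals, defect zero and Fisher information $sG_T$. We apply Theorem \ref{th:scale} to it with scale $s^{1/m}$ and average over $\zeta$. This gives
$$\phi(s)\le C\left(\phi(s^{1+1/m})+\Lambda_T\right).$$
Start from $T\Lc_T\le2\phi(1/2)$, and iterate $j=m\lceil\log_2\log_2(e+\E[\tr G_T])\rceil$ times. Since $(1+1/m)^m\ge2$, the final scale is at most $1/(e+\E[\tr G_T])$. At that scale, $\phi\le1$ by Lemma \ref{le:local}. Thus $T\Lc_T\le2(2C)^j(1+\Lambda_T)$, and the result follows.
\end{proof}

The signals need only be polynomial in the parameters. Their dependence on the history is unrestricted, so the theorem covers unstable and nonstationary dynamics.

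\section{Learning from Smooth Processes}\label{sec:smooth}

\subsection{Data Generating Process}

We now allow token labels and signals that are not polynomial. Some regularity is necessary. Small, fast oscillations create Fisher information without affecting predictions, and a nearly discontinuous signal does the reverse.

\begin{definition}{\bf (smooth process)}
For $B\ge1$, a process is $(m,B)$-smooth if, for all $t$, $\E\|\nabla f_t(\theta)\|_F^2\le B$, and for all $s\in(0,1]$ there is a polynomial $q_t$ of degree at most $m$, determined by $(\zeta,H_t)$, such that
$$\E\|f_t(\theta)-q_t(\xi)\|^2+\E\|\sqrt s\,\nabla f_t(\theta)-\nabla q_t(\xi)\|_F^2\ \le\ Bs^{m+1}.$$
\end{definition}

This is the accuracy of a Taylor polynomial of degree $m$ at distance $\sqrt s$. We verify it for neural networks in Section \ref{sec:transformer}.

\subsection{Preliminary Results}

A token reveals little once its signal has been estimated well. The proof uses a standard comparison of KL divergence with Hellinger distance \cite{YB}.

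\begin{lemma}{\bf (information in a token)}\label{le:token}
Let $W$ determine $H_t$, and let $Y_{t+1}$ have distribution $P_t^*$ given $(\theta,W)$. For token labels, with $\rho=\ln(eVT)$,
$$\I(\theta;Y_{t+1}|W)\ \le\ 5\rho\left(\frac12\,\E[\Var(f_t(\theta)|W)]+\frac2T\right).$$
\end{lemma}
\begin{proof}
If $u\ge0$ and $u^2\le e^\rho$, then $u^2\ln u^2-u^2+1\le5\rho(u-1)^2$. For $u\le2$ this follows from $\ln u\le u-1$, and for $u>2$ from $u^2\le4(u-1)^2$. Hence $\KL(P\|Q)\le5\rho\|\sqrt P-\sqrt Q\|^2$ whenever $P\le e^\rho Q$.

Let $P'$ be a conditionally independent copy of $P_t^*$ given $W$, and let $Q=(1-1/T)P'+1/(VT)$. Then,
$$\I(\theta;Y_{t+1}|W)\overset{(a)}{\le}\E[\KL(P_t^*\|Q)]\overset{(b)}{\le}5\rho\left(\E\|\sqrt{P_t^*}-\sqrt{P'}\|^2+2/T\right),$$
where $(a)$ follows from optimality of the posterior predictive, and $(b)$ from the comparison above and convexity of the squared Hellinger distance. The result follows from $f_t(\theta)=2\sqrt{P_t^*}$.
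\end{proof}

\subsection{Main Result}

\begin{theorem}{\bf (smooth error bounds)}\label{th:smooth}
For all $d$ and $T$, if the process is $(m,B)$-smooth, then
\begin{equation}\label{eq:main}
\frac{1+\Lambda_T}{\kappa}\ \le\ 1+T\Lc_T\ \le\ \kappa\,(1+\Lambda_T)
\end{equation}
with $\kappa=C(BT)^{1/m}\ln(eVT)$. For Gaussian labels, we take $V=1$.
\end{theorem}
\begin{proof}
Let $M=\lceil(BT)^{1/m}\rceil$. For $s\le1/M$, let $q$ stack the polynomials $q_t$ at scale $s$, and let $F$ stack the signals. Smoothness gives
\begin{equation}\label{eq:approx}
\E\|F(\theta)-q(\xi)\|^2\le1,\qquad\E\|\nabla F(\theta)-s^{-1/2}\nabla q(\xi)\|_F^2\le1.
\end{equation}
We begin with the lower bound. For $s=1/M$,
\begin{align*}
s\Lambda_T\le\E[\psi(sG_T)]&\overset{(a)}{\le}2\,\E[\psi(\nabla q(\xi)^\top\nabla q(\xi))]+1\\
&\overset{(b)}{\le}C\big(\phi(s)+\E[\Var(q(\xi)|\zeta,H_T)]\big)+1\\
&\overset{(c)}{\le}C(1+T\Lc_T),
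\end{align*}
where $(a)$ follows from \eqref{eq:psi} and \eqref{eq:approx}, $(b)$ follows from Lemma \ref{le:reverse} given $(\zeta,H_T)$, and $(c)$ follows from \eqref{eq:approx} and Lemmas \ref{le:var} and \ref{le:local}.

We now prove the upper bound for token labels. Let $C_0\ge1$ be the constant of Theorem \ref{th:scale}, and let $a=10C_0\rho$. Just before each token $Y_{t+1}$, show the learner
$$\tilde Y_{t+1}=\sqrt a\,f_t(\theta)+Z_{t+1},$$
where $Z_{t+1}\sim\gamma$ is fresh noise. The original process ignores these observations. We regard the $\tilde Y_{t+1}$ as labels and the pairs $(Y_t,X_t)$ as inputs. Let $\tilde\phi$ be the local information of this augmented history. Its Fisher information is $(1+a)G_T$, so the proof of Lemma \ref{le:local} gives
\begin{equation}\label{eq:aug}
T\Lc_T\le M\tilde\phi(1/M),\qquad\tilde\phi(s)\le s\,aBT.
\end{equation}

Localize the augmented process at scale $s\le1/M$, and let $\Delta$ be the defect of $\sqrt a\,q$, averaged over $\zeta$. The labels contribute at most $a/2$, by \eqref{eq:approx}. Among the inputs, only the tokens contribute. Let $W_t$ consist of $\zeta$ and everything observed before $Y_{t+1}$. Then,
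$$\Delta\overset{(a)}{\le}\frac a2+10\rho+\frac{5\rho}2\sum_t\E[\Var(f_t(\theta)|W_t)]\overset{(b)}{\le}\frac a2+10\rho+\frac{5\rho}a\,\tilde\phi(s),$$
where $(a)$ follows from Lemma \ref{le:token}, and $(b)$ follows from I-MMSE for $\tilde Y_{t+1}$ and the chain rule.

By \eqref{eq:psi} and \eqref{eq:approx}, $\E[\psi(as^{-1}\nabla q(\xi)^\top\nabla q(\xi))]\le2a\Lambda_T+a$. So Theorem \ref{th:scale} with scale $s^{1/m}$ gives
$$\tilde\phi(s)\ \le\ C_0\,\tilde\phi(s^{1+1/m})+\tfrac12\tilde\phi(s)+C\rho\,(1+\Lambda_T).$$
Absorb the middle term, start at $s=1/M$, and iterate $m^2$ times. The final scale is at most $M^{-2^m}\le1/(BT)$, where $\tilde\phi\le a$ by \eqref{eq:aug}. Thus $\tilde\phi(1/M)\le C\rho(1+\Lambda_T)$, and the result follows from \eqref{eq:aug}.

For Gaussian labels, no augmentation is needed. The defect of $q$ is at most $1/2$, and the same iteration applies to $\phi$.
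\end{proof}

Suppose that a family of processes is $(m,B_m)$-smooth for every $m$. Then, uniformly over the family,
$$\ln(1+T\Lc_T)=\ln(1+\Lambda_T)+o(\ln T).$$
In particular, for $\chi\in(0,1)$, the optimal error follows the scaling law $T^{-\chi+o(1)}$ if and only if $\Lambda_T=T^{1-\chi+o(1)}$. The model may grow with $T$.

\section{Transformers}\label{sec:transformer}

\subsection{Data Generating Process}

Let the history $H_t$ determine one of at most $N$ \emph{contexts}, where $N\ge\max\{V,3\}$. The next token is drawn from the softmax of $V$ logits. For each context, the logits are computed by a directed acyclic graph of \emph{units} of depth at most $L$. Fix $a\ge2$ and constants $a_0,a_1,\ldots$. A source of the graph is a constant in $[-a,a]$. Every other unit is computed from earlier units $u_j$ in one of three ways.
\begin{itemize}
\item {\bf Average:} $\sum_jc_ju_j$, where $\sum_j|c_j|\le a$.
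\item {\bf Weighted sum:} $\sum_jc_j\theta_{i_j}u_j$, where $\sum_jc_j^2\le a^2$. The $\theta_{i_j}$ are distinct coordinates of $\theta$, on which none of the units $u_j$ in the sum depends.
\item {\bf Gate:} a smooth function $\varphi$ of at most $N$ units such that, for all $r\ge0$,
\begin{equation}\label{eq:gate}
|\nabla^r\varphi(z)[y_1,\ldots,y_r]|\le a_r(1+\|z\|_\infty)^a\prod_{i\le r}\|y_i\|_\infty.
\end{equation}
\end{itemize}
The number of units, and the number of terms in an average or a weighted sum, are unrestricted.

Products of two units, $\tanh$, GELU and softplus are gates. So is a smooth extension of $z\mapsto(1+z)^{-1/2}$ from $z\ge0$, which together with averages gives layer normalization. The derivatives of $\ln\sum_ie^{z_i}$ are joint cumulants of $y_1,\ldots,y_r$ under the softmax distribution. They are bounded by a multiple of $\prod_i\|y_i\|_\infty$ which depends only on $r$. It follows that softmax attention is a gate, with constants independent of the context length. It also follows that $z\mapsto2\sqrt{{\rm softmax}(z)}$ satisfies \eqref{eq:gate} in the Euclidean norm.

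The class thus contains transformers of any width with smooth activations and independent Gaussian weights at the usual initialization scale. Weights may be shared across positions. If the context is the last $K$ tokens, we may take $N=2V^K$. In particular, the class contains the transformer process of \cite{JVR} with Gaussian value matrices, once its clipping is replaced by the smooth normalization $u\mapsto u/\sqrt{1+\|u\|^2}$ and its units are rescaled to be of order one, provided that the rescaled embeddings have bounded entries.

\subsection{Preliminary Results}

\begin{lemma}{\bf (networks are smooth)}\label{le:network}
For all $m$, a network process is $(m,B)$-smooth with $B=C(\ln N)^{cm}$. Here $c$ depends only on $L$ and $a$, and $C$ depends only on $m$, $L$, $a$ and $(a_r)$.
\end{lemma}
\begin{proof}
Let $\zeta,\xi,\xi'\sim\gamma$ be independent. Fix a context, and evaluate the network at the parameter
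$$\vartheta(\tau,\epsilon)=\zeta\cos\tau+\xi\sin\tau+\epsilon\,\xi'.$$
Let $\partial^\iota$ denote a mixed derivative in $(\tau,\epsilon)$ at $\epsilon=0$. We claim that, for every unit $u$, every $\tau$ and every $p\ge2+\ln N$,
\begin{equation}\label{eq:moments}
\|\partial^\iota u\|_{L^p}\le C_\iota\,p^{\,c(1+|\iota|)}.
\end{equation}
We use induction on depth. The claim is immediate for sources and averages.

For a weighted sum, the Leibniz rule gives terms $\sum_jc_j\,\partial^{\iota'}\vartheta_{i_j}\,\partial^{\iota-\iota'}u_j$. The variables $\partial^{\iota'}\vartheta_{i_j}$ either vanish or are iid standard Gaussians, independent of the derivatives of the $u_j$. Conditioning on those derivatives and using Minkowski's inequality in $L^{p/2}$ bounds the $L^p$ norm of the term by $a\sqrt p\,\max_j\|\partial^{\iota-\iota'}u_j\|_{L^p}$. So $c$ increases by at most $1/2$.

For a gate with arguments $z$, the chain rule and \eqref{eq:gate} bound $|\partial^\iota u|$ by a constant times a sum of terms
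$$(1+\|z\|_\infty)^a\prod_i\|\partial^{\iota_i}z\|_\infty,$$
where the $\iota_i$ are nonzero and add up to $\iota$. For $p\ge\ln N$, a maximum of $N$ variables has $L^p$ norm at most $e$ times the largest of their norms. H\"older's inequality then gives the bound $C_\iota\,p^{\,c(a+2|\iota|)}$. So $c$ is multiplied by at most $a$. This proves \eqref{eq:moments}, and the same step proves it for the signal $f$.

Taking $p=2+\ln N$ and maximizing over contexts gives, after enlarging $c$,
\begin{equation}\label{eq:max}
\E\Big[\max_{\rm contexts}\|\partial^\iota f\|^2\Big]\le C(\ln N)^{cm}\qquad\text{for all }\tau\text{ and }|\iota|\le m+2.
\end{equation}
Since $\|\partial_\tau^j\nabla f\|_F^2=\E_{\xi'}\|\partial_\tau^j\partial_\epsilon f\|^2$, the same bound holds for $\|\partial_\tau^j\nabla f\|_F^2$ with $j\le m+1$. The case $j=0$ is the first requirement of smoothness.

Finally, let $\tau=\arcsin\sqrt s\le\frac\pi2\sqrt s$, so that $\vartheta(\tau,0)=\theta$. For the context at time $t$, let
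$$q_t(\xi)=\sum_{j\le m}\frac{\tau^j}{j!}\,\partial_\tau^jf(\vartheta(\tau,0))\big|_{\tau=0}.$$
This is a polynomial of degree at most $m$ in $\xi$, determined by $(\zeta,H_t)$. Its Jacobian is the Taylor polynomial in $\tau$ of $\sin\tau\,\nabla f(\vartheta(\tau,0))$. By the integral form of the remainder and \eqref{eq:max}, both approximation errors have mean square at most $C(\ln N)^{cm}s^{m+1}$. Because \eqref{eq:max} is uniform over contexts, the dependence of the context on $\theta$ does no harm.
\end{proof}

\subsection{Main Result}

\begin{theorem}{\bf (transformer error bounds)}\label{th:transformer}
For all $\epsilon>0$, there exists $C$, depending only on $\epsilon$, $L$, $a$ and $(a_r)$, such that for every network process and every $T$, the bounds \eqref{eq:main} hold with
$$\kappa=C\,T^\epsilon(\ln N)^c,$$
where $c$ depends only on $L$ and $a$. For an autoregressive transformer of any width, with context length $K$ and vocabulary size $V$, they hold with $\kappa=C\,T^\epsilon(K\ln V)^c$.
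\end{theorem}
\begin{proof}
The result follows from Theorem \ref{th:smooth} and Lemma \ref{le:network} with $m\ge2/\epsilon$.
\end{proof}

Such a transformer defines a Markov chain on $V^K$ states, and the theorem assumes nothing about how fast it mixes. The result also holds if another party inserts prompts which depend on the text so far.

\section{Rate-Distortion and Exploration}

The $T$-horizon rate-distortion function $\mathbb H_{\epsilon,T}(\theta)$ of \cite{JVR} is the least information $\I(\theta;\tilde\theta)$ in a randomized compression $\tilde\theta$ of $\theta$ for which the predictions $\Pr(Y_{t+1}\in\cdot|\tilde\theta,H_t)$ have average error at most $\epsilon$. It is shown there that, for all $\epsilon$,
$$\min\{\mathbb H_{\epsilon,T}(\theta),\,T\epsilon\}\ \le\ T\Lc_T\ \le\ \mathbb H_{\epsilon,T}(\theta)+T\epsilon.$$
Combining this with \eqref{eq:main} gives the following.

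\begin{corollary}{\bf (rate-distortion bounds)}
If \eqref{eq:main} holds, then for all $\epsilon\ge0$,
$$\mathbb H_{\epsilon,T}(\theta)\ \ge\ \Lambda_T/\kappa-1-T\epsilon,$$
and for all $\epsilon\ge\kappa(1+\Lambda_T)/T$, we have $\mathbb H_{\epsilon,T}(\theta)\le\kappa(1+\Lambda_T)$.
\end{corollary}

Next, consider an agent which sees a state, chooses one of $A$ actions, and receives a binary reward. The states may depend on the past in any way. The input $X_t$ is the state-action pair, and the label is the reward. Thompson sampling plays the best action for a posterior sample of $\theta$, so it satisfies our assumption on inputs. Regret is measured against the best action in each realized state.

\begin{corollary}{\bf (Thompson sampling regret bound)}
If rewards are generated by a network process of any width, then for all $T$, the expected regret of Thompson sampling is at most
$$\sqrt{\kappa AT(1+\Lambda_T)/2},$$
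where $\kappa$ is as in Theorem \ref{th:transformer} and $\Lambda_T$ is computed along the trajectory of the agent.
\end{corollary}
\begin{proof}
Russo and Van Roy \cite{RVR} show that, for rewards in $[0,1]$, the squared expected regret of one step of Thompson sampling is at most $A/2$ times the information gained about the optimal action. We apply this given the past and the current state. By data processing, that information is at most the information gained about $\theta$. By Cauchy--Schwarz, the total regret is at most $\sqrt{AT\,\I(\theta;H_T)/2}$. The result follows from Theorem \ref{th:transformer}.
\end{proof}

Unlike the guarantees of \cite{ZLG,ZZLG}, this bound is Bayesian and requires exact posterior sampling. It places no condition on the width.

\section{Conclusion}

{\bf Summary.} Under a Gaussian prior, the optimal error of learning a smooth model is determined by the spectrum of the Fisher information along its own trajectory. The comparison holds in both directions, for every number of parameters and every way of selecting inputs from the past. Up to the stated factors, an optimal learner of a nonlinear model incurs the error that the formula for linear models predicts.

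{\bf Future Research.} Our constants grow quickly with the degree and the depth, so the results identify orders of magnitude and exponents rather than practical numerical values. We do not know whether the logarithmic factor in Theorem \ref{th:poly} is necessary, or whether the dependence on context length in Theorem \ref{th:transformer} can be made logarithmic. The results do not cover ReLU units or hard clipping, and they cover other priors only when these are smooth images of a Gaussian. Finally, they concern an optimal learner. It remains open when an efficient algorithm can attain an error of order $\Lambda_T/T$.

\begin{thebibliography}{99}\small
\bibitem{ALPC} E. Aras, K.-Y. Lee, A. Pananjady and T. Courtade. A family of Bayesian Cram\'er--Rao bounds, and inequalities for log-concave priors. ISIT, 2019.
\bibitem{Cam} F. Camilli, D. Tieplova, E. Bergamin and J. Barbier. Information-theoretic reduction of deep neural networks to linear models in the overparametrized proportional regime. arXiv:2505.03577, 2025.
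\bibitem{CCE} E. Carlen and D. Cordero-Erausquin. Subadditivity of the entropy and its relation to Brascamp--Lieb type inequalities. \emph{Geom. Funct. Anal.}, 2009.
\bibitem{CV} K. Chaloner and I. Verdinelli. Bayesian experimental design: a review. \emph{Statist. Sci.}, 1995.
\bibitem{CB} B. Clarke and A. Barron. Information-theoretic asymptotics of Bayes methods. \emph{IEEE Trans. Inf. Theory}, 1990.
\bibitem{Efr} S. Efroimovich. Information contained in a sequence of observations. \emph{Probl. Inf. Transm.}, 1979.
\bibitem{GN} Y. Geng and C. Nair. The capacity region of the two-receiver Gaussian vector broadcast channel with private and common messages. \emph{IEEE Trans. Inf. Theory}, 2014.
\bibitem{Gow} W. T. Gowers. A new proof of Szemer\'edi's theorem. \emph{Geom. Funct. Anal.}, 2001.
\bibitem{Gross} L. Gross. Logarithmic Sobolev inequalities. \emph{Amer. J. Math.}, 1975.
\bibitem{GSV} D. Guo, S. Shamai and S. Verd\'u. Mutual information and minimum mean-square error in Gaussian channels. \emph{IEEE Trans. Inf. Theory}, 2005.
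\bibitem{HK} H. Hafez-Kolahi, B. Moniri, S. Kasaei and M. Soleymani Baghshah. Rate-distortion analysis of minimum excess risk in Bayesian learning. arXiv:2105.04180, 2021.
\bibitem{HO} D. Haussler and M. Opper. Mutual information, metric entropy and cumulative relative entropy risk. \emph{Ann. Statist.}, 1997.
\bibitem{HZ} W. Huang and K. Zhang. Information-theoretic bounds and approximations in neural population coding. arXiv:1611.01414, 2016.
\bibitem{JVR} H. J. Jeon and B. Van Roy. Information-theoretic foundations for machine learning. arXiv:2407.12288, 2024.
\bibitem{Kha} A. Kharel, I. Kuzborskij, P. Rebeschini and Y. Abbasi-Yadkori. Generalization in nonlinear least squares via learned feature geometry. arXiv:2606.08799, 2026.
\bibitem{Leh} J. Lehec. Representation formula for the entropy and functional inequalities. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.}, 2013.
\bibitem{Lieb} E. Lieb. Gaussian kernels have only Gaussian maximizers. \emph{Invent. Math.}, 1990.
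\bibitem{NgB} M.-T. Nguyen and J. Barbier. Sharp feature-learning transitions and Bayes-optimal neural scaling laws in extensive-width networks. arXiv:2605.10395, 2026.
\bibitem{NB} M. Nokleby and A. Beirami. Information-theoretic Bayes risk lower bounds for realizable models. arXiv:2111.04579, 2021.
\bibitem{Pis} G. Pisier. Probabilistic methods in the geometry of Banach spaces. \emph{Lecture Notes in Math.} 1206, 1986.
\bibitem{Pro} R. Proctor. Representations of $\mathfrak{sl}(2,\mathbb C)$ on posets and the Sperner property. \emph{SIAM J. Algebraic Discrete Methods}, 1982.
\bibitem{RVR} D. Russo and B. Van Roy. An information-theoretic analysis of Thompson sampling. \emph{J. Mach. Learn. Res.}, 2016.
\bibitem{Sim} M. Simchowitz, H. Mania, S. Tu, M. Jordan and B. Recht. Learning without mixing: towards a sharp analysis of linear system identification. COLT, 2018.
\bibitem{Sri} N. Srinivas, A. Krause, S. Kakade and M. Seeger. Gaussian process optimization in the bandit setting: no regret and experimental design. ICML, 2010.
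\bibitem{Sze} B. Szegedy. An information theoretic approach to Sidorenko's conjecture. arXiv:1406.6738, 2014.
\bibitem{Wat} S. Watanabe. \emph{Algebraic Geometry and Statistical Learning Theory}. Cambridge University Press, 2009.
\bibitem{YB} Y. Yang and A. Barron. Information-theoretic determination of minimax rates of convergence. \emph{Ann. Statist.}, 1999.
\bibitem{ZZLG} W. Zhang, D. Zhou, L. Li and Q. Gu. Neural Thompson sampling. ICLR, 2021.
\bibitem{ZLG} D. Zhou, L. Li and Q. Gu. Neural contextual bandits with UCB-based exploration. ICML, 2020.
\bibitem{ZT} I. Ziemann and S. Tu. Learning with little mixing. NeurIPS, 2022.
\end{thebibliography}

\end{document}
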